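# Variance Relaxation for Mathematical Programs with Equilibrium and Other Definable Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a single relaxation for all constraints $\Phi(z)\in S$ in which $S$ is closed and definable in an o-minimal structure, for instance semialgebraic. The set $S$ is replaced by the set of means of distributions on $S$ with variance at most $t$. We assume definable $C^2$ data and a nondegeneracy condition at the limit point; this condition follows from the MPEC–LICQ and is automatic when $\Phi$ is the identity. We prove that, as $t\to0$, convergent sequences of second-order stationary points have bounded multipliers and B-stationary limits, even with errors of order $t$. No strict complementarity or eigenvalue bound is needed. Conversely, a definable weakly convex residual that keeps the multipliers bounded for all such objectives, one free variable being allowed, gives locally the same relaxation up to a rescaling of $t$ and a shift of order $t$. For a variational inequality over a closed convex definable set, the classical gap relaxation has only B-stationary limits, for all such objectives and full-rank parametrizations, if and only if the set is polyhedral.

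**Key Words.** Mathematical programs with equilibrium constraints, relaxation, B-stationarity, second-order necessary conditions, proximal hull, gap function, o-minimal structures.

## 1. Introduction

A mathematical program with equilibrium constraints (MPEC) requires its variables to solve a variational inequality or a complementarity system (Refs. 1–2). Such a program has the form

$$\min\ f(z),\qquad \text{s.t.}\quad \Phi(z)\in S, \tag{1}$$

where $f:R^n\to R$ and $\Phi:R^n\to R^N$ are $C^2$ and $S$ is nonempty and closed. Switching, vanishing, sparsity, rank, and conic complementarity constraints have the same form. A relaxation method enlarges $S$ to a more regular set and then lets the enlargement shrink. One wants the limits of the computed points to be B-stationary, that is, to admit no descent direction in the tangent cone of the feasible set.

Even for ordinary complementarity constraints under the MPEC linear independence constraint qualification (MPEC–LICQ), the classical theorems reach this goal only through additional hypotheses. Besides second-order necessary conditions, Fukushima and Pang (Ref. 3) assume asymptotic weak nondegeneracy, and Scholtes (Ref. 4) assumes upper level strict complementarity. Lin and Fukushima (Ref. 1) use the vertex inequalities of a variational inequality on a growing simplex. They replace those two hypotheses by a uniform lower bound on the eigenvalues of the Hessians of the Lagrangians.

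Later schemes give the weaker property of M-stationarity from first-order information (Refs. 5–7), a guarantee that is sensitive to inexactness (Ref. 8). Recent work treats disjunctive regularizations, Lasry–Lions envelopes, and smoothed complementarity functions (Refs. 9–11). All of these analyses use the particular shape of the complementarity set. Outside the class of relaxation methods, B-stationary points are obtained by solving linear programs with complementarity constraints (Ref. 12) or by the projected gradient method (Refs. 13–14).

The eigenvalue condition of Ref. 1 suggests describing $S$ by the largest function that vanishes on $S$ and has curvature bounded below by $-2$. This is the *variance function*

$$\sigma(w)=\min\Big\{\sum_i p_i|v_i-w|^2:\ v_i\in S,\ p_i\ge0,\ \sum_i p_i=1,\ \sum_i p_iv_i=w\Big\}, \tag{2}$$

where the sums are finite and $\sigma=+\infty$ outside the convex hull of $S$. We put $S_t=\{w:\sigma(w)\le t\}$ and study

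$$\min\ f(z),\qquad\text{s.t.}\quad \Phi(z)\in S_t. \tag{3}$$

For the constraints $0\le y\perp F\ge0$, this gives the familiar Scholtes-type system $y\ge0$, $F\ge0$, $2y^TF\le t$.

We show that (3) works for every definable set $S$, whatever its singularities. All results below assume definable data, and the first two also assume the nondegeneracy condition of Definition 2.1.

- Near the limit point, problem (3) satisfies Robinson's constraint qualification for small $t$. A slight enlargement is a nonlinear program with one $C^{1,1}$ constraint that satisfies the LICQ (Theorems 2.2 and 2.3).
- Convergent sequences of second-order stationary points, computed with errors $O(t)$, have bounded multipliers and B-stationary limits (Theorem 3.1).
- Among weakly convex residuals, boundedness of the multipliers for all objectives, with one free variable allowed, determines the relaxed sets locally up to a rescaling of $t$ and shifts $O(t)$ (Theorem 4.1).
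- For variational inequalities with a full-rank parametrization, the gap function can replace $\sigma$ exactly when the underlying convex set is polyhedral (Theorem 4.2).

As a by-product, the eigenvalue hypothesis in Theorem 3.5 of Ref. 1 can be deleted for definable data (Corollary 4.1).

The function $\sigma$ is not new: it is a proximal hull of the indicator function of $S$ (Ref. 15, Example 1.44). Carlsson (Ref. 16) used proximal hulls as penalties. He observed that, wherever such a hull differs from the original function, it is strictly concave along some segment, and he used this to compare local minimizers. A direction of negative curvature also drives the proof of Theorem 3.5 in Ref. 1. In problem (3), however, this direction is generally not tangent to the constraint, so the second-order condition does not exclude it. Our main step is to combine it with the velocity of a curve of stationary points. The result is a differential inequality that prevents the multiplier from blowing up.

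Section 2 establishes the regularity of the relaxed problem, and Section 3 proves the convergence theorem. Section 4 treats other relaxations. Section 5 gives explicit formulas and counterexamples, and Section 6 discusses the scope of the results.

## 2. Relaxed Problem and Its Regularity

We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball, and $D\Phi$ for the Jacobian of $\Phi$. A dot denotes the derivative of a curve.

Throughout, *definable* refers to one fixed o-minimal structure on the real field, and $S$, $f$, $\Phi$ are assumed definable. The arguments are local in $z$, so $f$ and $\Phi$ need only be defined and definable near the point considered. In particular, any real analytic $f$ and $\Phi$ are allowed when $S$ is semialgebraic.

We use the following standard facts (Ref. 17). Sets described by first-order formulas in definable data are definable. Definable choice, curve selection, and $C^p$ cell decomposition hold. A definable function on $(0,t_0)$ is $C^2$ and monotone near $0$, so it has a limit in $[-\infty,+\infty]$. We decrease $t_0$ without comment.

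**Lemma 2.1.**

(i) Let a definable set $A\subseteq(0,\infty)\times R^p$ contain points $(t_k,x^k)$ with $t_k\to0$ and $x^k\to\bar x\in[-\infty,+\infty]^p$. Then there is a definable $C^2$ curve $x(t)$, $0<t<t_0$, with $(t,x(t))\in A$ and $x(t)\to\bar x$ as $t\to0$.

(ii) Let $x(t)$ be a definable curve. If it is bounded, then $|\dot x|$ is integrable near $0$ and $t\dot x(t)\to0$. If $x(t)=O(t^j)$ for an integer $j\ge1$, then $\dot x(t)=O(t^{j-1})$.

**Proof.** (i) Transform each coordinate by $x_i\mapsto x_i/(1+|x_i|)$ and apply curve selection. On the selected curve, $t$ is positive and tends to $0$. It is therefore strictly monotone near the endpoint and can serve as the parameter.

(ii) Integrability follows from the monotonicity of the components. The limits of $t\dot x_i$ and $\dot x_i/t^{j-1}$ exist. By integration, a nonzero first limit contradicts boundedness, and an infinite second limit contradicts $x_i=O(t^j)$. □

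A *residual* for $S$ is a definable lower semicontinuous function $\psi:R^N\to[0,+\infty]$ that vanishes exactly on $S$ and for which $\psi+|\cdot|^2$ is convex. The next statement collects standard properties of the proximal hull.

**Theorem 2.1.**

(i) The minimum in (2), when finite, is attained with at most $N+1$ points. The function $\sigma$ is a residual, and every residual satisfies $\psi\le\sigma$.

(ii) The sets $S_t$ are closed and nested, and $S\subseteq S_t\subseteq S+\sqrt t\,B$.

(iii) The variance function of a Cartesian product is the sum of those of its factors. That of a closed convex set is its indicator function.

**Proof.** The sum in (2) equals $\sum_i p_i|v_i|^2-|w|^2$. Thus $\sigma+|\cdot|^2$ is the convex hull of the function equal to $|\cdot|^2$ on $S$ and to $+\infty$ elsewhere. The convex hull of a proper lower semicontinuous function of superlinear growth is lower semicontinuous and is attained by combinations of $N+1$ points (Ref. 15, Proposition 2.31 and Corollary 3.47). Hence $\sigma$ is also definable.

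Clearly, $\sigma=0$ on $S$ and $\sigma\ge\operatorname{dist}(\cdot,S)^2$. Jensen's inequality for $\psi+|\cdot|^2$ gives $\psi\le\sigma$. This proves (i) and (ii). For products, use marginal distributions in one direction and product distributions in the other. The convex case is immediate. □

We call the points $v_i$ with $p_i>0$ in an optimal representation (2) the *atoms* of $w$.

For later use, we allow a general residual $\psi$ and a shift $u\in R^N$, and we set

$$\mathcal F(t,u)=\{z:\psi(\Phi(z)-u)\le t\}.$$

Let $\psi(w)\le t$. We call $(\eta,\xi)\in R^N\times[0,\infty)$ a *normal pair* at $(w,t)$ if

$$\eta^T(v-w)\le\xi\big(\psi(v)-t+|v-w|^2\big)\qquad\text{whenever }\psi(v)<\infty. \tag{4}$$

Taking $v=w$ gives $\xi(t-\psi(w))=0$. If $\xi>0$, then $\eta/\xi$ is a subgradient of $\psi$ at $w$. Thus $\xi$ plays the role of the multiplier of the constraint $\psi\le t$.

Suppose that $w(t)$ is differentiable and that $(\eta(t),\xi(t))$ is a normal pair at $(w(t),t)$ for each $t$. By (4), the function

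$$s\mapsto\xi(t)\big(s-t+|w(s)-w(t)|^2\big)-\eta(t)^T(w(s)-w(t))$$

is nonnegative, and it vanishes at $s=t$. Therefore

$$\eta^T\dot w=\xi. \tag{5}$$

The following lemma is an inequality of Łojasiewicz type; compare Ref. 18.

**Lemma 2.2.** Let $K\subseteq R^N$ be bounded and let $\epsilon>0$. For all sufficiently small $t>0$, every normal pair at $(w,t)$ with $w\in K$ satisfies $\xi t\le\epsilon|\eta|$.

**Proof.** Otherwise, normalize the offending pairs to $\xi=1$. Lemma 2.1(i) gives a bounded definable curve $w(t)$ with normal pairs $(\eta(t),1)$ and $|\eta(t)|<t/\epsilon$. Then (5) yields $1\le t|\dot w|/\epsilon\to0$, a contradiction. □

**Definition 2.1.** Let $\bar z$ be feasible for (1), and put $\bar w=\Phi(\bar z)$. The point $\bar z$ is *nondegenerate* if, for some $L\ge0$, there is a $C^2$ map $\theta(v,\ell)\in R^N$, defined near $(\bar w,0)\in R^N\times R^L$, such that

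$$\theta(v,0)=v,\qquad \theta(v,\ell)\in S\ \text{ for }v\in S,\qquad \operatorname{rank}\,[D\Phi(\bar z),\ \Theta(\bar w)]=N,$$

where $\Theta(v)=D_\ell\theta(v,0)$.

This is a constraint qualification. It is unrelated to lower level strict complementarity, for which Ref. 1 uses the same word. It covers the following cases.

- If $D\Phi(\bar z)$ has rank $N$, take $L=0$. In particular, every feasible point is nondegenerate when $\Phi$ is the identity.
- For inequality, equality, and complementarity constraints, let $\theta$ translate the coordinates that are nonzero at $\bar w$. The rank condition becomes the MPEC–LICQ.
- For a rank bound, take $X\mapsto PXQ$. For semidefinite complementarity, take $(X,Y)\mapsto(PXP^T,P^{-T}YP^{-1})$. In both cases $P,Q$ are near the identity, and the rank condition is transversality of $\Phi$ to the orbit of $\bar w$.

A point $z$ of a closed set $X$ is *stationary* for a $C^1$ function $\varphi$ on $X$ if $\nabla\varphi(z)^Td\ge0$ for all $d$ in the tangent cone of $X$ at $z$. For problem (1), this is B-stationarity.

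**Theorem 2.2.** Let $\bar z$ be feasible for (1). Suppose that either $\psi=\sigma$ and $\bar z$ is nondegenerate, or $\psi$ is any residual and $D\Phi(\bar z)$ has rank $N$. There exist $c,\delta>0$ such that the following hold whenever $0<t<\delta$, $|u|<\delta$, $z\in\mathcal F(t,u)$, and $|z-\bar z|<\delta$. Put $w=\Phi(z)-u$.

(i) Every normal pair at $(w,t)$ satisfies $|\eta|+\xi t\le c\,|D\Phi(z)^T\eta|$.

(ii) If $z$ is stationary for a $C^1$ function $\varphi$ on $\mathcal F(t,u)$, then $\nabla\varphi(z)+D\Phi(z)^T\eta=0$ for some normal pair $(\eta,\xi)$ at $(w,t)$.

**Proof.** (i) If this fails, there is a sequence, whose index we suppress, along which

$$(t,u,z)\to(0,0,\bar z),\qquad|\eta|+\xi t=1,\qquad D\Phi(z)^T\eta\to0.$$

By Lemma 2.2, $\xi t\to0$. So we may assume that $\eta\to\bar\eta\ne0$, with $D\Phi(\bar z)^T\bar\eta=0$. This is impossible in the full-rank case. In the other case, it suffices to show that $\Theta(\bar w)^T\bar\eta=0$.

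By (4), the quadratic $\xi(|v-w|^2-t)-\eta^T(v-w)$ is nonnegative on $S$. Its weighted average over the atoms of $w$ is $\xi(\sigma(w)-t)=0$, so it vanishes at every atom. For $\xi>0$, this gives

$$|v_i-w|\le\sqrt t+|\eta|/\xi. \tag{6}$$

For each atom close to $\bar w$, differentiating the quadratic along $\ell\mapsto\theta(v_i,\ell)$ gives

$$\Theta(v_i)^T\eta=2\xi\,\Theta(v_i)^T(v_i-w). \tag{7}$$

If $\xi$ is bounded along a subsequence, choose an atom with $|v_i-w|\le\sqrt t$ and pass to the limit in (7). If $\xi\to\infty$, all atoms tend to $\bar w$ by (6). Averaging (7) and using $\sum_i p_i(v_i-w)=0$, we then find

$$\sum_i p_i\Theta(v_i)^T\eta=2\xi\sum_i p_i\big(\Theta(v_i)-\Theta(w)\big)^T(v_i-w)=O(\xi t)\to0.$$

In both cases $\Theta(\bar w)^T\bar\eta=0$, which contradicts the rank condition.

(ii) Let $E$ be the epigraph of $\psi+|\cdot|^2$, a closed convex set. Then $\mathcal F(t,u)=G^{-1}(E)$, where

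$$G(z)=\big(\Phi(z)-u,\ t+|\Phi(z)-u|^2\big).$$

Expanding the square in (4) shows that the normals to $E$ at $G(z)$ are exactly the vectors $(\eta+2\xi w,-\xi)$ with $(\eta,\xi)$ a normal pair. The matrix $DG(z)^T$ maps such a vector to $D\Phi(z)^T\eta$. By (i), it annihilates no nonzero normal. This is Robinson's constraint qualification. Under it, the polar of the tangent cone of $G^{-1}(E)$ is the image under $DG(z)^T$ of the normal cone of $E$ (Ref. 15, Theorem 6.14). □

The function $\sigma$ may be nonsmooth. A smooth nonlinear program is obtained by enlarging $S_t$ to $S_t+tB$:

$$\min\ f(z),\qquad\text{s.t.}\quad\operatorname{dist}(\Phi(z),S_t)^2\le t^2. \tag{8}$$

**Theorem 2.3.** Let $\bar z$ be nondegenerate. There is a neighborhood $U$ of $\bar z$ such that, for all small $t>0$, the constraint function of (8) has a Lipschitz gradient near each feasible point in $U$, and the LICQ holds at each such point.

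**Proof.** We use the usual argument for sets of positive reach (Ref. 19). Let $x$ be near $\bar w$ with $\operatorname{dist}(x,S_t)<2t$, and let $w$ be a nearest point of $S_t$. Theorem 2.2(ii), applied to the identity map, gives a normal pair $(x-w,\xi)$ at $(w,t)$. Lemma 2.2 with $\epsilon=1/8$ gives $\xi\le1/4$. Hence

$$(x-w)^T(w'-w)\le|w'-w|^2/4,\qquad\forall w'\in S_t.$$

Adding the same inequality for a second pair $x',w'$, we get $|w-w'|\le2|x-x'|$. On this open set of points $x$, the projection $\Pi$ onto $S_t$ is thus single-valued and Lipschitz, and the squared distance has gradient $2(x-\Pi(x))$.

At an active point of (8), the constraint gradient is $2D\Phi(z)^T\eta$, where $\eta=\Phi(z)-\Pi(\Phi(z))$ has norm $t$. It is nonzero by Theorem 2.2(i) with $u=\eta$. □

## 3. Limiting Behavior of Second-Order Stationary Points

We state the second-order condition in a form that does not depend on how the feasible set is described. A stationary point $z$ of a $C^2$ function $\varphi$ on a closed set $X$ is *second-order stationary* if

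$$d^T\nabla^2\varphi(z)d+\nabla\varphi(z)^T\tilde d\ge0 \tag{9}$$

whenever $\operatorname{dist}(z+\tau d+\tau^2\tilde d/2,\,X)=o(\tau^2)$ as $\tau\to0$ through both signs.

Local minimizers have this property. It passes to closed subsets of $X$ containing $z$, and it is expressed by a first-order formula.

For a nonlinear program with $C^2$ constraints, the property holds at every KKT point satisfying the *weak second-order necessary condition* used in Ref. 1. That condition asks that the Hessian of the Lagrangian be positive semidefinite on the subspace orthogonal to all active gradients. To see the implication, note that along a parabola as above, each active constraint $c_i\le0$ has first derivative zero and second derivative at most zero. For equality constraints, both derivatives vanish. So the left side of (9) is at least the value of the Hessian form of the Lagrangian at $d$.

**Definition 3.1.** Let $\psi$ be a residual and $\epsilon\ge0$. We call $z$ an *$\epsilon$-second-order point at level $t$* if there are $a\in R^n$ and $u\in R^N$ with $|a|,|u|\le\epsilon$ such that $z$ is second-order stationary on $\mathcal F(t,u)$ for

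$$\varphi(\zeta)=f(\zeta)-a^T\zeta+\epsilon|\zeta-z|^2.$$

A *multiplier* of $z$ is a normal pair $(\eta,\xi)$ at $(\Phi(z)-u,t)$ with

$$\nabla f(z)-a+D\Phi(z)^T\eta=0. \tag{10}$$

The three perturbations allow errors in the gradient, in feasibility, and in curvature. Increasing $\epsilon$ weakens the requirement. For $\psi=\sigma$, second-order stationary points of (3) correspond to $\epsilon=0$. Those of (8) are $t$-second-order points, because the feasible set of (8) is the union of the sets $\mathcal F(t,u)$ with $|u|\le t$.

Our main result is the following.

**Theorem 3.1.** Let $S$ be closed and definable, let $f,\Phi$ be definable and $C^2$, and let $\psi=\sigma$. Let $z^k$ be an $\epsilon_k$-second-order point at level $t_k>0$, where $t_k\to0$ and $\epsilon_k=O(t_k)$. Suppose that $z^k\to\bar z$ and that $\bar z$, which is necessarily feasible, is nondegenerate. Then:

(a) Multipliers $(\eta^k,\xi_k)$ exist for large $k$, and every sequence of them is bounded.

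(b) The point $\bar z$ is B-stationary for (1). More precisely, there are $\bar\eta\in R^N$ and $\bar\xi\ge0$ with

$$\nabla f(\bar z)+D\Phi(\bar z)^T\bar\eta=0,\qquad\bar\eta^T(v-\bar w)\le\bar\xi\,|v-\bar w|^2,\quad\forall v\in S. \tag{11}$$

(c) $|f(z^k)-f(\bar z)|=O(t_k)$.

For complementarity constraints, (11) is strong stationarity. The proof uses two lemmas, both valid for any residual $\psi$ and any constant $\kappa\ge0$.

**Lemma 3.1.** Let $z^k\to\bar z$ be $\kappa t_k$-second-order points at levels $t_k\to0$ with bounded multipliers. Then statements (b) and (c) hold.

**Proof.** The point $\bar z$ is feasible by lower semicontinuity of $\psi$. Passing to a subsequential limit in (10), and in (4) with $v\in S$, gives (11). For feasible $z$ near $\bar z$, it follows that

$$f(z)-f(\bar z)=-\bar\eta^T(\Phi(z)-\bar w)+O(|z-\bar z|^2)\ge-C|z-\bar z|^2.$$

Thus $\bar z$ is B-stationary.

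If (c) fails, Lemma 2.1(i) gives a definable curve $(z,a,u,\eta,\xi)(t)$ of $\kappa t$-second-order points with bounded multipliers, such that $z(t)\to\bar z$ and $|f(z(t))-f(\bar z)|/t\to\infty$. By (10), and by (5) with $w=\Phi(z)-u$,

$$\frac{d}{dt}f(z(t))=a^T\dot z-\xi-\eta^T\dot u.$$

The right side is bounded by Lemma 2.1(ii), a contradiction. □

In the next lemma, $M$ will be a mean and $V$ a variance. Subscripts denote partial derivatives.

**Lemma 3.2.** Let $(z,a,u,\eta,\xi)(t)$, $0<t<t_0$, be a definable $C^2$ curve of $\kappa t$-second-order points at level $t$, with their perturbations and multipliers. Assume that $z(t)\to\bar z$ and that $\eta$ is bounded, and put $w(t)=\Phi(z(t))-u(t)$. Suppose that there are $C^2$ functions $M(s,q)\in R^N$ and $V(s,q)\in R$, where $q=(r,\ell)\in R\times R^L$, defined on an open set containing $(0,t_0)\times\{0\}$, such that:

(A) $\psi(M(s,q))\le V(s,q)$, $\ M(s,0)=w(s)$, and $V(s,0)=s$.

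(B) At $(s,0)$, as $s\to0$, the derivatives $M_q$ and $M_{qq}$ are bounded, $[D\Phi(\bar z),M_\ell]$ converges to a matrix of rank $N$, and

$$V_\ell=O(s),\qquad V_{rr}\to-2,\qquad V_{r\ell}\to0,\qquad V_{\ell\ell}\to0.$$

Then $\xi(t)$ is bounded as $t\to0$.

**Proof.** Suppose not. By definability, $\xi(t)\to\infty$. Below, derivatives of $M$ and $V$ are evaluated at $(t,0)$. By Lemma 2.1(ii), $\dot a$ and $\dot u$ are bounded, while $t\dot z\to0$ and $t\dot w\to0$.

(I) *Identities along the curve.* By (4) and (A), the function

$$(s,q)\mapsto\xi(t)\big(V(s,q)-t+|M(s,q)-w(t)|^2\big)-\eta(t)^T\big(M(s,q)-w(t)\big)$$

is nonnegative and vanishes at $(t,0)$. Hence, for every $t$,

$$\eta^T\dot w=\xi,\qquad\eta^TM_q=\xi V_q. \tag{12}$$

In particular, $V_q\to0$. Differentiating (12) and (10) in $t$, and noting that $V_{ss}=0$, we obtain

$$\xi V_{ss}-\eta^TM_{ss}=\dot\eta^T\dot w-\dot\xi,\qquad\xi V_{sq}-\eta^TM_{sq}=\dot\eta^TM_q-\dot\xi V_q, \tag{13}$$

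$$H\dot z+D\Phi(z)^T\dot\eta=\dot a. \tag{14}$$

Here $H=\nabla^2f(z)+\sum_i\eta_i\nabla^2\Phi_i(z)$, which is bounded.

(II) *A feasible curve.* The matrix $[D\Phi(z),\,M_\ell+\dot uV_\ell]$ converges to a matrix of rank $N$. So, for small $t$, there are bounded vectors $b=b(t)$ and $\lambda=\lambda(t)$ with

$$D\Phi(z)b-(M_\ell+\dot uV_\ell)\lambda=M_r+\dot uV_r.$$

Put

$$\pi=(1,\lambda),\qquad\alpha=-V_q\pi,\qquad d=\alpha\dot z+b.$$

Then $\alpha\to0$. Since $D\Phi(z)\dot z=\dot w+\dot u$, we have

$$D\Phi(z)b=M_q\pi-\alpha\dot u,\qquad D\Phi(z)d=\alpha\dot w+M_q\pi. \tag{15}$$

Fix a small $t$ and consider the following system in $(\zeta,s,q)$:

$$\Phi(\zeta)-u(t)-M(s,q)=0,\qquad V(s,q)-t=0. \tag{16}$$

It is solved by $(z(t),t,0)$, and $(d,\alpha,\pi)$ lies in the kernel of its Jacobian there.

This Jacobian has rank $N+1$. Indeed, $V_s=1$, and after the elimination of $s$, the columns belonging to $\zeta$ and $\ell$ form the matrix $[D\Phi(z),\,-M_\ell+\dot wV_\ell]$. This matrix has rank $N$ for small $t$, because $\dot wV_\ell=O(t|\dot w|)\to0$.

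The implicit function theorem now provides a $C^2$ curve of solutions of (16) through $(z(t),t,0)$ with velocity $(d,\alpha,\pi)$. By (A), its $\zeta$-component lies in $\mathcal F(t,u(t))$.

(III) *The second-order condition.* On this curve, the objective $\varphi$ of Definition 3.1 agrees with

$$\varphi(\zeta)+\eta(t)^T\big(\Phi(\zeta)-u(t)-M(s,q)\big)+\xi(t)\big(V(s,q)-t\big).$$

By (10) and (12), this function has zero gradient at $(z(t),t,0)$. Thus (9) says that its Hessian form is nonnegative at $(d,\alpha,\pi)$. Using (13) and $V_q\pi=-\alpha$, we get

$$0\le d^THd+2\kappa t|d|^2+\alpha^2(\dot\eta^T\dot w+\dot\xi)+2\alpha\,\dot\eta^TM_q\pi+Q, \tag{17}$$

where, by (B),

$$Q=\pi^T(\xi V_{qq}-\eta^TM_{qq})\pi=(-2+o(1))\,\xi+O(1)\to-\infty.$$

On the other hand, (14) and (15) give

$$d^THd=\alpha^2\big(\dot a^T\dot z-\dot\eta^T(\dot w+\dot u)\big)+2\alpha\big(\dot a^Tb-\dot\eta^T(M_q\pi-\alpha\dot u)\big)+b^THb.$$

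When this is inserted into (17), the terms containing $\dot w$ and $M_q$ cancel, and there remains

$$0\le\alpha^2\big(\dot\xi+\dot a^T\dot z+\dot\eta^T\dot u\big)+2\alpha\,\dot a^Tb+b^THb+2\kappa t|d|^2+Q.$$

Moreover, $t|d|^2\le2\alpha^2(t|\dot z|)|\dot z|+2t|b|^2$. So, for some constant $C$,

$$0\le\alpha^2\big(\dot\xi+C|\dot z|+C|\dot\eta|\big)+C+Q.$$

Since $Q\to-\infty$, it follows that

$$-\dot\xi<C\big(|\dot z|+|\dot\eta|\big)\qquad\text{for all small }t.$$

The right side is integrable near $0$ by Lemma 2.1(ii). Integrating from $t$ to a fixed $t_1$ bounds $\xi(t)$ from above, a contradiction. □

**Proof of Theorem 3.1.** We may take $\epsilon_k=\kappa t_k$. By Theorem 2.2 and (10), multipliers exist for large $k$ and $\{\eta^k\}$ is bounded. In view of Lemma 3.1, it remains to bound $\xi_k$.

If $\{\xi_k\}$ is unbounded, Lemma 2.1(i) gives a curve as in Lemma 3.2 with $\xi(t)\to\infty$. We reach a contradiction by constructing $M$ and $V$.

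Since $\xi>0$, we have $\sigma(w(s))=s$. Choose an optimal representation of $w(s)$ with $N+1$ points, definably in $s$. For small $s$, the points and weights are $C^2$, and each weight is either positive or identically zero. Discard the zero weights. After renumbering, we may assume that

$$\Delta(s):=|v_1(s)-v_2(s)|=\max_{i,j}|v_i(s)-v_j(s)|>0$$

for all small $s$. By (6), all atoms tend to $\bar w$. In particular, $\Delta\to0$.

We transfer mass between $v_1$ and $v_2$, and we move all atoms by $\theta$. Let

$$\hat p_1=p_1(s)+r/\Delta(s),\qquad\hat p_2=p_2(s)-r/\Delta(s),\qquad\hat p_i=p_i(s)\quad(i\ge3),$$

and let $\hat v_i=\theta(v_i(s),\ell)\in S$. On the open set where $\ell$ is small and all $\hat p_i$ are positive, define

$$M=\sum_i\hat p_i\hat v_i,\qquad V=\sum_i\hat p_i|\hat v_i|^2-|M|^2=\sum_{i<j}\hat p_i\hat p_j|\hat v_i-\hat v_j|^2.$$

Condition (A) follows from (2). At $q=0$, we have

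$$M_r=(v_1-v_2)/\Delta,\qquad M_{rr}=0,\qquad M_{r\ell}=\big(\Theta(v_1)-\Theta(v_2)\big)/\Delta=O(1),$$

$$M_\ell=\sum_i p_i\Theta(v_i)\to\Theta(\bar w),\qquad M_{\ell\ell}=O(1).$$

The first expression for $V$ gives $V_{rr}=-2|M_r|^2=-2$.

In the second expression, the first and second $\ell$-derivatives of $|\hat v_i-\hat v_j|^2$ are $O(|v_i-v_j|^2)$ and $O(\Delta)$, respectively. The $r$-derivative of $\hat p_i\hat p_j$ is $O(1/\Delta)$. Consequently,

$$V_\ell=O(s),\qquad V_{r\ell}=O(\Delta),\qquad V_{\ell\ell}=O(\Delta).$$

Thus (B) holds, and Lemma 3.2 contradicts $\xi(t)\to\infty$. □

Taking $\Phi$ to be the identity, we obtain a statement without any constraint qualification.

**Corollary 3.1.** Let $S$ be closed and definable, and let $f$ be definable and $C^2$. As $t\to0$, every accumulation point of second-order stationary points of $f$ on $S_t$, or on $S_t+tB$, is B-stationary for $f$ on $S$. This applies in particular to local minimizers.

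## 4. Comparison with Other Relaxations

Theorem 3.1 is unaffected by a rescaling of $t$ or by shifts of order $t$. We first show that, locally, any residual with bounded multipliers agrees with $\sigma$ to within these changes. In the statement, a residual for $S$ is also regarded as a residual for $S\times R$.

**Theorem 4.1.** Let $\psi$ be a residual for $S$, and let $\bar w\in S$. Suppose that the following holds for every definable $C^2$ function $f(w,\tau)$ defined near $(\bar w,0)\in R^N\times R$: each sequence $(w^k,\tau_k)\to(\bar w,0)$ of local minimizers of $f$ subject to $\psi(w)\le t_k$, with $0<t_k\to0$, has bounded multipliers. Then there are $c>0$ and a neighborhood $U$ of $\bar w$ such that

$$S_t\cap U\ \subseteq\ \{w\in U:\psi(w)\le t\}\ \subseteq\ S_{ct}+ctB,\qquad\forall t>0.$$

**Proof.** The first inclusion follows from $\psi\le\sigma$. For the second, let

$$\mu(w)=\min_x\{\sigma(x)+|w-x|\}.$$

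This function is definable and Lipschitz, and it vanishes exactly on $S$. It suffices to show that $\mu\le c\psi$ near $\bar w$.

Let $x$ attain the minimum. Since $\sigma+|\cdot|^2$ is convex, the optimality condition and the convex sum rule give a vector $\eta$ with

$$|\eta|\le1,\qquad\eta^T(w-x)=|w-x|,\qquad|v-x|^2-\sigma(x)-\eta^T(v-x)\ge0,\quad\forall v\in S. \tag{18}$$

Suppose that no $c$ and $U$ exist. Lemma 2.1(i), with the parameter $s=\mu(w)$, gives definable curves $w(s),x(s),\eta(s)$ as above with

$$w(s)\to\bar w,\qquad\sigma(x(s))+|w(s)-x(s)|=s,\qquad0<\psi(w(s))=o(s).$$

The curve $X=(s,x,\eta,\sigma(x))$ has a finite limit $X_0$ as $s\to0$. Take $\tau=|X-X_0|^{1/3}$ as a new parameter. By Lemma 2.1(ii), the first two derivatives of $X$ with respect to $\tau$ tend to zero. The even extension of $X$ is therefore $C^2$ near $\tau=0$. Define

$$f(v,\tau)=2|v-x|^2-\sigma(x)-\eta^T(v-x)+s/4,$$

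where the components of $X$ are evaluated at $\tau$.

We have $f(\bar w,0)=0$. By (18), $f(v,\tau)\ge|v-x|^2+s/4$ for $v\in S$, so $f$ is positive at all other nearby points of $S\times R$. For small $s$, however,

$$f(w(s),\tau(s))\le2s^2-s+s/4\le-s/2.$$

Take $s_k\to0$ and $t_k=\psi(w(s_k))$. Minimize $f$, subject to $\psi\le t_k$, over a fixed small compact neighborhood of $(\bar w,0)$. The minimum is at most $-s_k/2$. Every accumulation point of the minimizers lies in $S\times R$ and has $f\le0$, so the minimizers converge to $(\bar w,0)$. They are thus local minimizers for large $k$. By the hypothesis and Lemma 3.1, their values are $O(t_k)=o(s_k)$, a contradiction. □

We turn to variational inequalities. For a nonempty closed convex definable set $Y\subseteq R^m$, let

$$S=\{(y,F):\ y\in Y,\ (y'-y)^TF\ge0,\ \forall y'\in Y\}.$$

The classical gap function (Ref. 20) is

$$\gamma(y,F)=\sup_{y'\in Y}(y-y')^TF\quad\text{for }y\in Y,\qquad\gamma(y,F)=+\infty\quad\text{for }y\notin Y.$$

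It is a residual for $S$, because $y^TF+|y|^2+|F|^2$ is convex. If $Y$ is a polytope with vertices $y^j$, then $\gamma\le t$ is the finite system

$$y\in Y,\qquad(y^j-y)^TF\ge-t,\quad\forall j.$$

These are relaxed vertex inequalities of the kind that Ref. 1 uses for a simplex. They involve no lower level multipliers.

**Theorem 4.2.**

(i) If $Y$ is polyhedral, then Theorem 3.1 holds with $\psi=\gamma$, provided that $D\Phi(\bar z)$ has rank $N=2m$.

(ii) If $Y$ is not polyhedral, there exist $\bar w\in S$, a definable $C^2$ function $f$ near $\bar w$, and local minimizers $w^k\to\bar w$ of $f$ on $\{\gamma\le t_k\}$, with $0<t_k\to0$, such that $\bar w$ is not B-stationary for $f$ on $S$.

**Proof.** (i) As in the proof of Theorem 3.1, it suffices to exclude a curve with $\eta$ bounded and $\xi\to\infty$. Write $w(t)=(y(t),F(t))$, so that $\gamma(w(t))=t$.

For small $t$, the point $y(t)$ lies in the relative interior of a fixed face $A$ of $Y$, and the minimizers of $y'\mapsto y'^TF(t)$ over $Y$ form a fixed nonempty face $A'$. The pairs $(y,F)$ with these two properties form a relatively open subset of the affine space

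$$W=(\operatorname{aff}A)\times(A'-A')^\perp.$$

On that subset, $\gamma$ equals the polynomial $\beta(y,F)=(y-\hat y)^TF$, where $\hat y\in A'$ is fixed.

Suppose that $b_1^Tb_2\ne0$ for some direction $b=(b_1,b_2)$ of $W$. Rescale $b_1$ so that $b_1^Tb_2=-1$. Then $M=w(s)+rb$ and $V=\beta(M)$ satisfy (A) and (B) with $L=0$, and Lemma 3.2 gives a contradiction.

Otherwise, $\beta$ is affine on $W$. It is not constant, so it has slope $1$ along some fixed direction $b$ of $W$. Taking $v=w(t)\pm rb$ in (4) and letting $r\to0$ gives $\xi=\eta^Tb$, which is bounded. This is again a contradiction.

(ii) We may work in the affine hull of $Y$. Indeed, $\gamma$ does not depend on the components of $F$ orthogonal to it, and $f$ can be taken independent of them. So assume that $Y$ has interior points.

By cell decomposition, finitely many connected $C^3$ hypersurfaces form a dense open part of the boundary of $Y$. If they were all flat, the boundary would lie in finitely many supporting hyperplanes, and $Y$ would be the intersection of the corresponding half-spaces. Hence some boundary point has nonzero curvature. After translating $y$ and rotating both $y$ and $F$, we can describe $Y$ near $0$ by

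$$y_m\ge\chi(\tilde y),\qquad y=(\tilde y,y_m).$$

Here $\chi$ is convex, definable, and $C^3$, with $\chi(0)=0$, $\nabla\chi(0)=0$, and $\partial_{11}\chi(0)>0$. Let $K$ bound $\|\nabla^2\chi\|$ near $0$. For $w=(y,F)$, put

$$s=y_m-\chi(\tilde y),\qquad r=F_m,\qquad\omega=F_1+r\,\partial_1\chi(\tilde y),$$

and define

$$f(w)=-\omega-c^{3/2}s+|w|^2,$$

where $c>0$ is chosen below. The points $(\tau e_m,0)$ belong to $S$ for small $\tau\ge0$, and there $f=-c^{3/2}\tau+\tau^2$. So $\bar w=0$ is not B-stationary.

Fix a small $\rho>0$. For $\delta\to0$, consider the compact set

$$Z_\delta=\{w:\ \gamma(w)\le\delta^3,\ r\ge c\delta,\ |w|\le\rho\}.$$

Testing the supremum in $\gamma$ at $y'=(\tilde y-he_1,\chi(\tilde y-he_1))$ shows that, on $Z_\delta$,

$$rs+h\omega-Krh^2\le\delta^3,\qquad0\le h\le\rho.$$

Since $s\ge0$, the choices $h=0$ and $h=\delta/\sqrt c$ give $s\le\delta^2/c$ and $\omega\le\sqrt c\,\delta^2+Kr\delta/\sqrt c$. Therefore

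$$f\ge|w|^2-2\sqrt c\,\delta^2-Kr\delta/\sqrt c\qquad\text{on }Z_\delta. \tag{19}$$

Next, consider the point $y=0$, $F=r(-\nabla\chi(-he_1),1)$, with small $r,h>0$. The supremum defining $\gamma$ is attained at $(-he_1,\chi(-he_1))$. So, for a constant $c_1>0$,

$$\gamma\le Krh^2,\qquad s=0,\qquad\omega\ge c_1rh,\qquad|w|^2\le2r^2.$$

Take $r=\nu\delta$ and $h=\delta/\sqrt{K\nu}$, where $\nu>0$ is so small that $c_0:=c_1\sqrt{\nu/K}-2\nu^2>0$. Then $\gamma\le\delta^3$ and $f\le-c_0\delta^2$ at this point.

Now choose $c<\nu$ with $(2+K)\sqrt c<c_0$. For small $\delta$, a minimizer of $f$ on $Z_\delta$ has $f\le-c_0\delta^2$. By (19), it satisfies $r>c\delta$ and $|w|^2=O(\delta)$. It is thus a local minimizer on $\{\gamma\le\delta^3\}$, and it tends to $0$. □

So a curved lower level set always allows spurious limits of the gap relaxation, whereas Corollary 3.1 excludes them for the variance relaxation of the same set $S$.

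Finally, we return to the scheme of Ref. 1. With $z=(x,y)$, it approximates the constraints

$$g(z)\le0,\qquad h(z)=0,\qquad0\le y\perp F(z)\ge0$$

by

$$g\le0,\quad h=0,\quad y\ge0,\quad\phi^k\ge0,\quad\phi^k+kF_i\ge0\quad(i=1,\dots,m), \tag{20}$$

where $\phi^k=(e/k-y)^TF$ and $e=(1,\dots,1)^T$.

**Corollary 4.1.** Let $f,g,h,F$ be definable and $C^2$. Let $z^k$ be a KKT point of $f$ under (20) that satisfies the weak second-order necessary condition. Let $\bar z$ be an accumulation point at which $F(\bar z)\ne0$ and the MPEC–LICQ holds. Then $\bar z$ is B-stationary.

**Proof.** Pass to a subsequence converging to $\bar z$. Taking limits in (20) shows that $\bar z$ is feasible.

Suppose first that $\phi^k(z^k)>0$ infinitely often. Write the last constraints in (20) as $F_i+\phi^k/k\ge0$. Their values and gradients at $z^k$ converge to those of $F_i$ at $\bar z$. The MPEC–LICQ then bounds the multipliers. Their limits are nonnegative on all $F_i$ and $y_i$, so $\bar z$ is strongly stationary. This case is essentially Theorem 3.3(c) of Ref. 1.

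Otherwise, $\phi^k(z^k)=0$ for large $k$, and hence $F(z^k)\ge0$. Near $\bar z$ we have $e^TF>0$. Replacing $F$ by $\tilde F=F/(e^TF)$ changes neither the original feasible set near $\bar z$ nor the MPEC–LICQ. Locally, the set

$$g\le0,\qquad h=0,\qquad y\ge0,\qquad\tilde F\ge0,\qquad y^T\tilde F\le1/k$$

contains $z^k$ and is contained in (20). So $z^k$ is second-order stationary on it. By Theorem 2.1(iii) and Example 5.1 below, this set is the variance relaxation with $t=2/k$. Theorem 3.1 applies. □

## 5. Examples

**Example 5.1.** Let $S$ be a cone. Substituting $x_i=p_iv_i$ in (2) and minimizing over the weights by the Cauchy–Schwarz inequality, we find

$$\sigma(w)=\Big(\inf\Big\{\sum_i|x_i|:\ x_i\in S,\ \sum_ix_i=w\Big\}\Big)^2-|w|^2.$$

Table 1 lists some cases, with $a_+=\max\{a,0\}$. In the two rows on sparsity and rank, the infimum is the $k$-support norm $\|\cdot\|_{(k)}$ of Ref. 21 and the nuclear norm $\|\cdot\|_*$, respectively.

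Table 1. Variance functions.

| Constraint | Set $S$ | $\sigma$ on the convex hull of $S$ |
|---|---|---|
| Complementarity | $a\ge0,\ b\ge0,\ ab=0$ | $2ab$ |
| Switching | $ab=0$ | $2\lvert ab\rvert$ |
| Vanishing | $b\ge0,\ ab\le0$ | $2a_+b$ |
| Either-or | $\min\{a,b\}\le0$ | $2a_+b_+$ |
| Sparsity | at most $k$ nonzero entries | $\lVert w\rVert_{(k)}^2-\lvert w\rvert^2$ |
| Rank | $\operatorname{rank}X\le1$ | $\lVert X\rVert_*^2-\lVert X\rVert_F^2$ |

**Example 5.2.** Let $S$ be a finite union of polyhedra $\{v:A_jv\le b_j\}$. Atoms in the same polyhedron can be merged, which gives a perspective formula of the type used in Ref. 22:

$$\sigma(w)=\min\Big\{\sum_j|x_j|^2/p_j:\ \sum_jx_j=w,\ A_jx_j\le p_jb_j,\ \sum_jp_j=1,\ p\ge0\Big\}-|w|^2.$$

Here $p_j=0$ forces $x_j=0$ and contributes zero. A group of linear and linear complementarity constraints that violates the MPEC–LICQ can therefore be relaxed as a single factor of $S$. Theorem 3.1 imposes no condition within that factor. The number of polyhedra may be exponential in the size of the group.

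The remaining examples concern the hypotheses of Theorem 3.1. In them, $\Phi$ is the identity and $S=\{(x,y):0\le x\perp y\ge0\}$. In each case, the origin is not B-stationary.

**Example 5.3.** First-order stationarity is not enough. For $f=-x-y$, the points $x=y=\sqrt{t/2}$ are stationary for (3) and tend to the origin.

**Example 5.4.** The tolerance $O(t)$ is sharp. Let $f=-x$, and let $\epsilon_k\to0$ with $\epsilon_k/t_k\to\infty$. Put

$$y_k=(t_k/\epsilon_k)^{1/3},\qquad x_k=t_k/(2y_k),\qquad a^k=(0,\ \epsilon_ky_k/2).$$

On $S_{t_k}$, the perturbed objective of Definition 3.1 is at least

$$-t_k/(2y)-\epsilon_ky_ky/2+\epsilon_k(y-y_k)^2,$$

with equality at $(x_k,y_k)$. At $y_k$, this function of $y$ has first derivative $0$ and second derivative $\epsilon_k>0$. So, for large $k$, $(x_k,y_k)$ is an $\epsilon_k$-second-order point. These points tend to the origin.

**Example 5.5.** Definability cannot be replaced by smoothness, for any nested outer relaxation. Let

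$$f(x,y)=-x+e^{-1/y^2}\sin(1/y),$$

extended to $y=0$ as a $C^\infty$ function. On $S$, it has strict local minimizers $(0,y_j)$ with $y_j\downarrow0$. Let $R_t$ be any closed sets decreasing to $S$ as $t\downarrow0$. For each $j$, minimize $f$ over the part of $R_t$ in a small closed disk about $(0,y_j)$. For a sufficiently small $t=t_j<1/j$, this gives a local minimizer on $R_{t_j}$ within distance $1/j$ of $(0,y_j)$. These local minimizers tend to the origin.

## 6. Concluding Remarks

Theorem 3.1 is a convergence theorem and gives no complexity bound. Evaluating $\sigma$ is closely tied to projecting onto $S$, because the convex conjugate of $\sigma+|\cdot|^2$ at $2x$ is $|x|^2-\operatorname{dist}(x,S)^2$. The relaxation is explicit for the sets in Examples 5.1 and 5.2 and for their products. For semidefinite complementarity, the theorem applies, but we have no closed formula for $\sigma$. We have not carried out numerical tests.

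Second-order stationarity refers to the relaxed set in the original variables. If auxiliary variables are introduced, as in Example 5.2, they are to be regarded as minimized out.

The bound on the multipliers depends on the problem in an essential way. Take $f=-x+(y-\delta)^2$ on the complementarity set, with $\delta>0$. The relaxed local minimizers near $(0,\delta)$ have $\xi\to1/(2\delta)$, although the $C^2$ norms of these objectives remain locally bounded as $\delta\to0$. A quantitative version of Theorem 3.1 must therefore involve more than bounds on the derivatives of the data.
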